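# Certifying Every Subgroup at Once: Sharp Simultaneous Inference When Subgroups Are Chosen from the Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

A subgroup search that sees the outcomes can manufacture large contrasts, and covariate balance does not prevent this. We show that the true effects of such subgroups can still be bounded, for all subgroups of the sample at once and without sample splitting. We assume unconfoundedness, overlap and bounded outcomes.

For a scalar outcome and a covariate with $J$ values, the vector of all $n$ individual treatment effects lies within average distance $O_{\mathbb P}(\sqrt{J/n})$ of an observable polytope. Linear programs then bound the mean effect and the distribution function of effects in every subgroup, under every bounded weighting. These quantities are in general only partially identified. Our limits come within $O(\sqrt{J/n})$ in expectation of the sharp bounds for any fixed selection rule. For mean effects, no simultaneous method has a better worst-case rate.

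For vector outcomes and general covariates, a kernel balancing program covers the mean effects of all partitions into $R$ subgroups, with a dimension-free root-$n$ tolerance. It requires either a known propensity score or a random-coefficient outcome model.

## 1 Introduction

### 1.1 Treatment Effect Heterogeneity and Outcome-Dependent Subgroups

The paper *Uncovering Treatment-Responsive Subgroups Under Direct Bias Control*, henceforth UTRS, treats each subject's subgroup label as a free decision variable. It chooses labels and weights to maximize estimated heterogeneity, subject to balance and fairness constraints. The search therefore ranges over $R^n$ labelings and uses each subject's own outcome.

UTRS states that its error bounds hold uniformly over all feasible labels and weights, and leaves post-selection inference open. The uniformity statement is false (Section 2.1). The question behind it is the subject of this paper: what can be inferred about all subgroups of a sample simultaneously?

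Methods for inference after subgroup discovery typically concern subgroups defined by baseline covariates (e.g., Guo & He, 2021; Reeve et al., 2023; Leon & Anderson, 2026). Outcome-dependent subgroups raise two further difficulties. Their effects depend on the unidentified joint law of the potential outcomes. They also shatter the sample, so uniform convergence over subgroups fails.

### 1.2 Partial Identification and Balancing

Three lines of work come closest to ours.

- **Prespecified groups.** Sharp bounds are known for principal strata (Frangakis & Rubin, 2002; Lee, 2009) and for groups defined by the rank of one potential outcome (Kaji & Cao, 2023).
- **Prespecified functionals.** Transport duality gives covariate-assisted inference on a given partially identified parameter (Ji et al., 2023; see also Lin et al., 2026).
- **Randomization inference.** Starting from attributable effects (Rosenbaum, 2001), this literature now provides simultaneous bounds on all quantiles of individual effects among the treated, the controls or the whole sample (Caughey et al., 2023; Chen & Li, 2024; Du & Li, 2026).

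Validity over all subsets, in the spirit of Goeman & Solari (2011), is by itself easy to obtain. One can invert a randomization test over all tables of potential outcomes, as Rigdon & Hudgens (2015) do for binary outcomes. The difficulty is to obtain computable limits that approach the sharp bounds at the optimal rate. We know of no earlier result of this kind for arbitrary subgroups and general bounded outcomes.

**Contribution.** We show that the worst error over all labelings is at most the imbalance, between the two arms, of a single function that contains no labels. That function ranges over a small class. This has three consequences.

1. With a scalar outcome and $J$ strata, all subgroups and weightings can be certified within $O(\sqrt{J/n})$ of the sharp bounds (Theorems 4.1 and 4.2). No propensity or outcome model is used.
2. With a kernel basis, the balance constraint of UTRS yields valid inference when it is imposed within $R^2$ imputed principal strata (Theorem 4.3).
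3. No simultaneous method can materially beat the sharp bounds on more than an exponentially small fraction of labelings. For mean effects, subgroups that ignore the outcomes already force the rate $\sqrt{J/n}$ (Theorem 4.4). Adding every outcome-dependent subgroup therefore costs nothing in rate.

We borrow the use of dual potentials as certificates from Ji et al. (2023), and their analysis by metric entropy from the empirical transport literature (e.g., Hundrieser et al., 2024).

## 2 Framework

### 2.1 Motivating Illustration

Consider a 1:1 trial with no prognostic covariates, in which $Y^1=Y^0=\pm1$ with equal probability. The treatment affects nobody. Put the treated subjects with $Y=1$ and the controls with $Y=-1$ in subgroup 1, and everyone else in subgroup 2. Use uniform weights within each subgroup and arm.

Balance is exact for the constant basis. Statistical parity holds up to $O_{\mathbb P}(n^{-1/2})$ for an independent sensitive feature. The estimated effects are $2$ and $-2$, whereas the high-probability bound in Theorem 4.1 of UTRS is $O(n^{-1/2})$. That bound needs labels and weights that do not depend on the noise.

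Outcomes can nevertheless reveal who responded. Section 5 gives a trial in which every covariate-defined subgroup has effect zero, while an outcome-dependent split has a positive, point-identified separation.

### 2.2 Problem and Setup

We observe $n$ i.i.d. copies of $Z=(X,A,Y)$. The potential outcomes lie in $\mathbb R^p$ and satisfy $\|Y^a\|\le1$ in Euclidean norm. A binary sensitive feature $F$ is part of $X$. Write $e_a(x)=\mathbb P(A=a\mid X=x)$ and $\Delta=Y^1-Y^0$. We assume throughout:

- (C1) $Y=Y^A$;
- (C2) $A\perp\!\!\!\perp(Y^0,Y^1)\mid X$;
- (C3) $e_a(X)\ge\varepsilon>0$ for $a=0,1$.

Unlike UTRS, we do not assume unconfoundedness given the labels.

**Subgroup effects.** An *effect function* is a measurable $\ell(y^0,y^1)$ with $\|\ell\|\le2$. The main examples are $y^1-y^0$ and, for $p=1$, the thresholds $\mathbb 1\{y^1-y^0\le t\}$. Put $\ell_i=\ell(Y_i^0,Y_i^1)$. For *scores* $s=(s_1,\dots,s_n)$, the target is

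$$\theta(s)=\frac1n\sum_{i=1}^n\langle s_i,\ell_i\rangle. \tag{1}$$

If $s$ indicates a subgroup, dividing (1) by the subgroup's observed share gives its mean effect, or the proportion of its members with effect at most $t$. Signed scores give contrasts, and real scores give weighted subgroups. We discuss lower bounds only, since upper bounds follow by negating $s$.

**Sharp bounds.** A *rule* $q(\cdot\mid x,a,y)$ assigns to each observation a distribution on scores of norm at most one. Scores are drawn independently, and deterministic rules are a special case.

A *completion* of $q$ is a joint law of $(X,Y^0,Y^1,s^0,s^1)$ under which, for each $a$, the pair $(X,Y^a)$ has its true law and $s^a\mid X,Y^a\sim q(\cdot\mid X,a,Y^a)$. Define

$$\underline\theta(q)=\inf_{\text{completions}}\mathbb E\big\langle e_1(X)s^1+e_0(X)s^0,\ \ell(Y^0,Y^1)\big\rangle. \tag{2}$$

For a deterministic rule, this is the sharp lower bound available with a prespecified subgroup and infinite data. For a randomized rule, it also lets the draw be related to the missing outcome. Theorem 4.4 shows that simultaneous methods must allow for this.

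Rules serve only as a benchmark. Our coverage statements hold for all scores, however they are chosen.

## 3 Estimation

Fix a level $\alpha\in(0,1)$.

**Constraints for finite strata.** Let $p=1$ and $X\in\{1,\dots,J\}$. Stratum $j$ has treated set $I_j$ of size $n_{j1}$ and control set $K_j$ of size $n_{j0}$. Put $n_j=n_{j0}+n_{j1}$ and $m_j=\min(n_{j0},n_{j1})$.

If $m_j\ge1$, a *fractional matching* in stratum $j$ is an array $(\gamma_{ik})_{i\in I_j,k\in K_j}$ with

$$\gamma_{ik}\ge0,\qquad\sum_k\gamma_{ik}=1/n_{j1},\qquad\sum_i\gamma_{ik}=1/n_{j0}. \tag{3a}$$

It imputes the individual effects

$$z_i=n_{j1}\sum_k\gamma_{ik}\,\ell(Y_k,Y_i),\qquad z_k=n_{j0}\sum_i\gamma_{ik}\,\ell(Y_k,Y_i). \tag{3b}$$

In strata with $m_j=0$, each $z_i$ ranges over $[-2,2]$. The resulting set $\mathcal M_\ell\subset\mathbb R^n$ is an observable polytope. The same $\gamma$ must explain both arms.

**Constraints for a kernel basis.** Now let $p$ and $X$ be arbitrary and $\ell=y^1-y^0$. Let $\phi$ be the feature map of a separable reproducing kernel Hilbert space $\mathcal H$, with $\|\phi\|\le1$. Consider labels $S_i\in\{1,\dots,R\}$ and scores $s_i=v_{S_i}$, where $v_r\in\mathbb R^p$ and $\|v_r\|\le1$.

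Let $w_i\ge0$ be weights that do not use the outcomes, and put $\xi_i=(2A_i-1)w_i$. Each subject receives a probability vector $\kappa_i$, which imputes the label it would have had in the other arm. Its membership in the principal stratum $(r,r')$ is

$$M_{i,rr'}=A_i\,\mathbb 1\{S_i=r\}\,\kappa_{ir'}+(1-A_i)\,\kappa_{ir}\,\mathbb 1\{S_i=r'\}.$$

We require covariate balance within these strata:

$$\sum_{r,r'}\Big\|\sum_i\xi_iM_{i,rr'}\phi(X_i)\Big\|^2\le\delta^2. \tag{4}$$

**Objectives.** For finite strata, the lower limit is the value of a linear program:

$$L(s)=\min_{z\in\mathcal M_\ell}\frac1n\sum_is_iz_i-\|s\|_\infty\,\epsilon_n, \tag{5}$$

$$\epsilon_n=C_0\,\omega\big(\sqrt J+\sqrt{\log(1/\alpha)}\big),\qquad\omega^2=\sum_{j:m_j\ge1}\frac{n_j^2}{n^2m_j}.$$

For a kernel basis, it is the value of a convex program:

$$L^{\mathcal H}(s)=\min_{\kappa\text{ satisfying }(4)}\ \sum_i\xi_i\sum_{r,r'}M_{i,rr'}\big\langle b_1(X_i)v_r+b_0(X_i)v_{r'},\,Y_i\big\rangle-\sqrt2R\delta. \tag{6}$$

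An empty minimum is $+\infty$. Section 4.2 specifies $w$, $\delta$ and the arm shares $b_a$.

## 4 Analysis

All proofs are in the Appendix. The letters $c,C,C_0$ without arguments denote positive universal constants.

### 4.1 Finite Strata

Let $\mathcal L$ consist of all thresholds $\mathbb 1\{y^1-y^0\le t\}$, $t\in\mathbb R$, together with one prespecified real effect function that is 1-Lipschitz in $y^1$, such as $y^1-y^0$.

**Theorem 4.1.** *Let $p=1$ and let $X$ take $J$ values. There is a universal $C_0$ such that, conditionally on the covariates, the potential outcomes and the counts $n_{ja}$, with probability at least $1-\alpha$,*

$$\min_{z\in\mathcal M_\ell}\frac1n\sum_{i=1}^n|\ell_i-z_i|\le\epsilon_n\qquad\text{for all }\ell\in\mathcal L.$$

*On this event, $\theta(s)\ge L(s)$ for all $s\in\mathbb R^n$ and all $\ell\in\mathcal L$. Moreover, $\mathbb E\,\omega^2\le4/(\varepsilon n)$.*

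The propensity score need not be known. In a trial with constant propensity, $X$ may be any prespecified partition of a larger covariate space.

Fractional matchings are necessary for this rate. Take one stratum, equal arms and $(Y^0,Y^1)$ uniform on a square. Matching $i$ to $k$ one-to-one gives a combined error of $|Y_i^0-Y_k^0|+|Y_i^1-Y_k^1|$ in their two effects. By Ajtai et al. (1984), the best such matching has average error of order $\sqrt{\log n/n}$.

The next result shows that (5) gives up little.

**Theorem 4.2.** *In the setting of Theorem 4.1, for every $\ell\in\mathcal L$ and every rule $q$, scores $s$ drawn from $q$ satisfy*

$$\mathbb E\big\{\underline\theta(q)-L(s)\big\}_+\le C\sqrt{\frac{J+\log(1/\alpha)}{\varepsilon n}}.$$

No smoothness or margin condition is placed on the rule or on the outcome distributions.

### 4.2 Kernel Basis

For an $R\times R$ matrix $G$, let $\operatorname{val}(G)=\max_u\min_{u'}u^\top Gu'$ over probability vectors. This is the value of the zero-sum game $G$. Arrays of Hilbert space elements carry the norm $\|\Lambda\|^2=\sum_{r,r'}\|\Lambda_{rr'}\|^2$. For $\zeta\in\mathbb R^n$, define the covariate imbalance

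$$\iota(\zeta)=\sup_{\Lambda\in\mathcal H^{R\times R},\,\|\Lambda\|\le1}\ \sum_i\zeta_i\operatorname{val}\{\Lambda(X_i)\}.$$

It is a seminorm because $\operatorname{val}(-G^\top)=-\operatorname{val}(G)$. Put $t_\alpha=4R+2\sqrt{\log(1/\alpha)}$. We treat two settings.

**(K1) Known propensity score.** No outcome model is assumed. Take $w_i=1/\{ne_{A_i}(X_i)\}$, $b_a=e_a$ and $\delta=t_\alpha/(\varepsilon\sqrt n)$.

**(K2) Unknown propensity score.** Assume $Y^a=B_a\phi(X)$, where $(B_0,B_1)$ is a random pair of linear maps $\mathcal H\to\mathbb R^p$ of norm at most one, independent of $(X,A)$. Let $w\ge0$ minimize

$$\sum_{a=0,1}\iota\big((w_i\mathbb 1\{A_i=a\}-1/n)_i\big)^2+\|w\|_2^2. \tag{7}$$

Take $b_a=1/2$ and $\delta=\sqrt2\,\iota(\xi)+t_\alpha\|w\|_2$. The target is now the weighted total $\theta(s)=\frac12\sum_iw_i\langle s_i,\Delta_i\rangle$. The benchmark is the model-free bound (2), with $1/2$ in place of $e_a$.

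When $\mathcal H$ contains the constants, (K2) includes, after rescaling, the model $Y^a=\mu_a(X)+\epsilon^a$. Here the coordinates of $\mu_a$ lie in $\mathcal H$, and the noise pair is bounded and independent of $(X,A)$.

For a rule with values in $\{v_1,\dots,v_R\}$, let $S^a$ be the label it draws at $(X,a,Y^a)$. For $h\in\mathcal H^{R\times R}$, put

$$G^h_{rr'}(x,y)=\langle b_1(x)v_r+b_0(x)v_{r'},y\rangle-h_{rr'}(x),$$

$$g_1(x)=\mathbb E\big[\min_{r'}G^h_{S^1r'}(x,Y^1)\mid X=x\big],\qquad g_0(x)=\mathbb E\big[\max_rG^h_{rS^0}(x,Y^0)\mid X=x\big].$$

The *dual bound* is $D(h)=\mathbb E\{g_1(X)-g_0(X)\}$.

**Theorem 4.3.** *Assume (K1) or (K2), and fix $R$.*

*(a) With probability at least $1-\alpha$, constraint (4) is feasible and $\theta(s)\ge L^{\mathcal H}(s)$ for all $R^n$ labelings and all $v_1,\dots,v_R$ in the unit ball. Also $\delta=O_{\mathbb P}(n^{-1/2})$, with constants depending only on $R$, $\varepsilon$ and $\alpha$.*

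*(b) Let $s$ be drawn from a rule $q$ with values in $\{v_1,\dots,v_R\}$, and fix $h\in\mathcal H^{R\times R}$. Under (K1),*

$$L^{\mathcal H}(s)\ge D(h)-(1+\|h\|)\,O_{\mathbb P}(n^{-1/2}).$$

*Under (K2) the remainder is $o_{\mathbb P}(1)$, and it is $O_{\mathbb P}(n^{-1/2})$ if $g_0,g_1\in\mathcal H$.*

*(c) If $\mathcal H$ is dense in $L^2(\mathbb P_X)$, then $\sup_hD(h)=\underline\theta(q)$, and hence $L^{\mathcal H}(s)\ge\underline\theta(q)-o_{\mathbb P}(1)$.*

Under (K1), the sharp bound is thus reached at the root-$n$ rate whenever $D(h)=\underline\theta(q)$ for some $h\in\mathcal H^{R\times R}$. The dimensions of $X$ and $Y$ enter only through $\|h\|$.

### 4.3 Optimality

Fix the law of $(X,A)$, an effect function and a finite set $\mathcal S$ of scores of norm at most one. The target is (1). Call a family of statistics $L'(s)$ *honest* if

$$\mathbb P\{\theta(s)\ge L'(s)\text{ for all }s\in\mathcal S^n\}\ge1-\alpha$$

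for every law of the potential outcomes allowed in Section 2.2. For a rule $q$, let $Q_n=\bigotimes_iq(\cdot\mid Z_i)$.

**Theorem 4.4.** *Let $L'$ be honest.*

*(a) For every law, every $\mathcal S$-valued rule $q$ and every $u>0$, with probability at least $1-\alpha-2e^{-u}$,*

$$Q_n\big\{s:\ L'(s)>\underline\theta(q)+10\sqrt{u/n}\big\}\le e^{-u}.$$

*(b) Let $p=1$, $\ell=y^1-y^0$, $\mathcal S=\{-1,0,1\}$ and $\alpha\le1/4$. Let $X$ be uniform on $J\le n$ points, with $e_1\equiv1/2$. Then some law and some deterministic rule $q$ that ignores the outcome satisfy*

$$\mathbb E\big\{\underline\theta(q)-L'(s)\big\}_+\ge c\sqrt{J/n}.$$

Taking $u=n\eta^2/100$ in (a), a competitor can exceed the sharp bound by $\eta$ on only an exponentially small $Q_n$-fraction of labelings. Part (b) and Theorem 4.2 show that, for fixed $\alpha$ and $\varepsilon$, the minimax excess of simultaneous limits for mean effects is of order exactly $\sqrt{J/n}$.

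### 4.4 Choosing Subgroup Membership

We return to finite strata, $p=1$ and $\ell=y^1-y^0$. The following result describes the rules whose sharp bounds collapse to a point. Its "if" direction is the familiar identity $(y^1+y^0)(y^1-y^0)=(y^1)^2-(y^0)^2$ behind Oldham's (1962) method.

**Proposition 4.5.** *Suppose both potential outcomes are nondegenerate in every stratum. For a deterministic rule $q(j,a,y)$, the effect $\mathbb E\{q(Z)\Delta\}$ is point identified if and only if there are constants $\lambda_{ja}$ and $\beta_j$ such that*

$$e_a(j)\,q(j,a,Y^a)=\lambda_{ja}+\beta_jY^a\qquad\text{almost surely given }X=j,\ \text{for all }j,a.$$

Because the certificate is simultaneous, it can also be optimized. Consider the leading case of UTRS: two subgroups, here of equal size and subject to statistical parity. Let $\hat s$ solve

$$\widehat V=\max_{s\in[-1,1]^n}\ \min_{z\in\mathcal M_\ell}\frac1n\sum_is_iz_i-\epsilon_n\quad\text{subject to}\quad\sum_{i:F_i=f}s_i=0,\quad f=0,1. \tag{8}$$

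Dualizing the inner minimum turns (8) into one linear program. Draw labels $\widehat S_i=\pm1$ independently with means $\hat s_i$. The two subgroup effects then differ by $2\theta(\widehat S)+O_{\mathbb P}(n^{-1/2})$.

Let $V^*$ be the supremum of $\underline\theta(q)$ over deterministic rules with $\mathbb E\{q(Z)\mid F\}=0$.

**Corollary 4.6.** *With probability at least $1-2\alpha$, we have $\theta(\widehat S)\ge\widehat V-\sqrt{8\log(1/\alpha)/n}$. Moreover,*

$$\mathbb E(V^*-\widehat V)_+\le C\sqrt{\frac{J+\log(1/\alpha)}{\varepsilon n}}.$$

*Conversely, for every $\eta>0$ there is a law with the same observed distribution and the following property. Every procedure producing labels $S_i=\pm1$ with $n^{-1}\sum_{i:F_i=f}S_i=o_{\mathbb P}(1)$, $f=0,1$, has $\theta(S)\le V^*+\eta+o_{\mathbb P}(1)$.*

## 5 Examples

### 5.1 An Exactly Solvable Trial

Take a 1:1 trial with $Y^1=\pm1$ and $Y^0=\pm1/2$, both symmetric and independent of the covariates. The correlation $\rho\in[-1,1]$ of the two signs is unidentified. Every covariate-defined subgroup has effect zero.

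Give treated subjects the score $\operatorname{sign}(Y)$ and controls the score $\lambda\operatorname{sign}(Y)$. Place each subject in subgroup 1 with probability $(1+s_i)/2$. The true difference between the subgroup effects is

$$2\,\mathbb E(s\Delta)=(1-\rho/2)+\lambda(\rho-1/2),$$

while the within-subgroup treated-minus-control contrasts report $2-\lambda$.

| $\lambda$ | Reported difference | Arms bounded separately | Sharp bounds |
|---|---|---|---|
| $-1$ | $3$ | $[0,\,3]$ | $[0,\,3]$ |
| $0$ | $2$ | $[1/2,\,3/2]$ | $[1/2,\,3/2]$ |
| $1/2$ | $3/2$ | $[-1/4,\,7/4]$ | $\{3/4\}$ |

Maximizing the reported difference selects $\lambda=-1$, which guarantees nothing. At $\lambda=1/2$ the difference is point identified, although bounding the arms separately cannot determine its sign. This rule is optimal. When $\rho=1/2$, the conditional effect given $Z$ is $\pm3/4$ for treated subjects and zero for controls, so $2V^*=3/4$.

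### 5.2 Auditing Jointly Optimized Labels and Weights

Suppose the program of UTRS returns indicators $S_{ir}$ and outcome-dependent weights $u_i$. The weighted mean effect of subgroup $r$ is $\frac12\sum_iu_iS_{ir}\Delta_i$. This is $\theta(s)$ for $s_i=nu_iS_{ir}/2$.

In the setting of Theorem 4.1, the interval $[L(s),-L(-s)]$ covers this effect simultaneously for every subgroup, tuning parameter and fairness constraint. The sampling allowance is proportional to the largest weight.

## 6 Limitations

The intervals generally retain positive length, which Theorem 4.4(a) shows to be unavoidable. The targets concern subjects whose outcomes have been observed, so they do not yield a treatment rule for new patients.

We have not evaluated $C_0$, the explicit kernel tolerance is conservative, and we report no simulations. With continuous covariates we prove an oracle inequality but no minimax rate. Under (K2), evaluating $\iota$ is a nonconvex problem, and we do not claim a polynomial-time algorithm for it.

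## Appendix: Proofs

### A.1 Standard Results Used

**(T1) Minimax** (Fan, 1953). Suppose a function is affine in each of two arguments ranging over convex sets. If one set is compact and the function is continuous in that argument, the infimum and supremum may be exchanged.

**(T2) Entropy.** Uniformly bounded, uniformly Lipschitz convex functions on a bounded interval have sup-norm entropy $O(\eta^{-1/2})$ (Bronshtein, 1976). Uniformly bounded monotone functions have $L^2(Q)$ entropy $O(\eta^{-1})$, uniformly in $Q$ (VW, Theorem 2.7.5). A bounded class with finite uniform entropy integral satisfies $\mathbb E\sup_H|(\mathbb P_m-P)H|=O(m^{-1/2})$, uniformly in $P$ (VW, Theorem 2.14.1).

**(T3) Sampling without replacement** (Hoeffding; VW, Proposition A.1.9). A convex function of a sum of vectors sampled without replacement has mean no larger than under sampling with replacement.

**(T4) Bounded differences** (McDiarmid, 1989). If changing the $i$th of several independent inputs changes $W$ by at most $d_i$, then $\mathbb Ee^{\lambda(W-\mathbb EW)}\le\exp(\lambda^2\sum_id_i^2/8)$. Each tail at distance $t$ therefore has probability at most $\exp(-2t^2/\sum_id_i^2)$.

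**(T5) Vector contraction** (Maurer, 2016). Let $\Psi$ be 1-Lipschitz in Euclidean norm, and let $\sigma_i,\sigma_{ik}$ be independent random signs. For any set of arrays $f=(f_{ik})$,

$$\mathbb E\sup_f\sum_i\sigma_i\Psi(f_{i\cdot})\le\sqrt2\,\mathbb E\sup_f\sum_{i,k}\sigma_{ik}f_{ik}.$$

### A.2 Proof of Theorem 4.1

**Step 1: duality.** Fix $\ell\in\mathcal L$ and a stratum with $m_j\ge1$. Write $P_1$ and $P_0$ for averages over its treated and control subjects. Let

$$E_j=\min_\gamma\big\{P_1|z-\ell|+P_0|z-\ell|\big\}.$$

Write each absolute value as a maximum over a score in $[-1,1]$ and apply (T1). For some such scores $s$,

$$E_j=\min_\gamma\sum_{i,k}\gamma_{ik}(s_i+s_k)\,\ell(Y_k^0,Y_i^1)-P_1(s\ell)-P_0(s\ell).$$

Linear programming duality gives numbers $f_i$ and $g_k$ with

$$f_i-g_k\le(s_i+s_k)\,\ell(Y_k^0,Y_i^1),\qquad E_j=P_1(f-s\ell)-P_0(g+s\ell).$$

Adding a common constant, we may assume $\min_kg_k=0$.

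**Step 2: removing the scores.** Define

$$\Phi(u,y)=\max_{|\lambda|\le1}\ \min_{k\in K_j}\big\{g_k+(\lambda+s_k)\,\ell(Y_k^0,y)-\lambda u\big\},\qquad H(y^0,y^1)=\Phi\big(\ell(y^0,y^1),y^1\big).$$

For a treated subject $i$, choosing $\lambda=s_i$ gives $H(Y_i^0,Y_i^1)\ge f_i-s_i\ell_i$.

For a control $k$, choose its own index in the minimum. The terms in $\lambda$ cancel, so $H(Y_k^0,Y_k^1)\le g_k+s_k\ell_k$. Therefore

$$E_j\le P_1H-P_0H. \tag{9}$$

**Step 3: $H$ lies in a fixed small class.** The normalization of $g$ gives $|\Phi|\le6$ on $[-2,2]\times[-1,1]$. As a maximum of affine functions of $u$ with slopes in $[-1,1]$, $\Phi$ is convex and 1-Lipschitz in $u$.

Suppose first that $\ell$ is the prespecified Lipschitz function. Then $\Phi$ is 2-Lipschitz in $y$. To approximate all such $\Phi$ uniformly to within $O(\eta)$, take a grid of $O(1/\eta)$ values of $y$ and an $\eta$-net of convex functions at each grid point. By (T2), the entropy is $O(\eta^{-3/2})$. The same bound holds for $H$, because $\ell$ is fixed.

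Suppose next that $\ell=\mathbb 1\{y^1-y^0\le t\}$. With empty minima equal to $+\infty$, put

$$\nu_0(y)=\min\{g_k:Y_k^0<y-t\},\qquad\nu_1(y)=\min\{g_k+s_k:Y_k^0\ge y-t\}.$$

Both functions are monotone and at least $-1$, and

$$\Phi(0,\cdot)=\min(\nu_0,\nu_1+1),\qquad\Phi(1,\cdot)=\min(\nu_0+1,\nu_1).$$

Truncating $\nu_0$ and $\nu_1$ at $6$ leaves these expressions unchanged. Thus $H$ is a Lipschitz combination of two bounded monotone functions and one member of a nested family of indicators. As $t$ varies, the indicators have $L^2(Q)$ covering number $O(\eta^{-2})$. By (T2), the uniform entropy of all such $H$ is $O(\eta^{-1})$.

Let $\mathcal G$ be the union of the two classes. It is nonrandom and bounded. Its uniform entropy integral is at most a universal constant, since $\int_0^1\eta^{-3/4}d\eta<\infty$.

**Step 4: concentration.** By (C2), under the stated conditioning the treated sets are independent, uniformly random subsets of their strata. Let $W_j=\sup_{H\in\mathcal G}|P_1H-P_0H|$. If $a$ is the smaller arm and $P$ is the stratum average, then $W_j\le2\sup_{\mathcal G}|P_aH-PH|$.

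Applying (T3), then (T2) and (T4), we obtain for $\lambda\ge0$

$$\mathbb Ee^{\lambda W_j}\le\exp\big(C\lambda/\sqrt{m_j}+C\lambda^2/m_j\big).$$

Cauchy–Schwarz gives $\sum_jn_j/(n\sqrt{m_j})\le\omega\sqrt J$. By independence and Chernoff's bound, $\sum_j(n_j/n)W_j\le\epsilon_n$ with probability at least $1-\alpha$, for a universal $C_0$.

By (9), stratum $j$ contributes at most $(n_j/n)W_j$ to the distance in the theorem, for every $\ell\in\mathcal L$. Strata with $m_j=0$ contribute zero. This proves the first claim, and Hölder's inequality gives $\theta(s)\ge L(s)$.

Finally, a binomial variable $N$ with $m$ trials and success probability at least $\varepsilon$ satisfies

$$\mathbb E[\mathbb 1\{N>0\}/N]\le2\,\mathbb E[1/(N+1)]\le2/\{\varepsilon(m+1)\}.$$

Since $1/m_j\le1/n_{j0}+1/n_{j1}$, it follows that $\mathbb E\,\omega^2\le4/(\varepsilon n)$. ∎

### A.3 Proof of Theorem 4.2

Let $W=\min_{z\in\mathcal M_\ell}n^{-1}\sum_is_iz_i$, so that $L(s)\ge W-\epsilon_n$. For $u=(u_0,u_1)$, define

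$$T_j(u)=\inf_{\text{completions}}\mathbb E\big[(u_1s^1+u_0s^0)\,\ell(Y^0,Y^1)\mid X=j\big].$$

This function is 2-Lipschitz in the $\ell_1$ norm. With $u_{ja}=\mathbb P(X=j,A=a)$, we have $\underline\theta(q)=\sum_jT_j(u_j)$. Put $\hat u_{ja}=n_{ja}/n$, and condition on all $(X_i,A_i)$.

A stratum with $m_j\ge1$ contributes

$$\min_\gamma\sum_{i,k}\gamma_{ik}(\hat u_{j1}s_i+\hat u_{j0}s_k)\,\ell(Y_k,Y_i)$$

to $W$. An optimal $\gamma$ defines a random measure on pairs $((Y_i,s_i),(Y_k,s_k))$ whose marginals are the two empirical distributions. The expectation of this measure has the population marginals, so it is a completion in stratum $j$. The expected contribution is therefore at least $T_j(\hat u_j)$.

A stratum with $m_j=0$ contributes at least $-2n_j/n\ge T_j(\hat u_j)-4n_j/n$. Hence

$$\mathbb E[W\mid(X_i,A_i)_i]\ge\underline\theta(q)-2\sum_{j,a}|\hat u_{ja}-u_{ja}|-4\sum_{j:m_j=0}\frac{n_j}n.$$

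The first sum has mean at most $\sqrt{2J/n}$. Since $2m(1-\varepsilon)^m\le1/\varepsilon$ for all $m$, the second has mean at most $\min\{1,J/(\varepsilon n)\}\le\sqrt{J/(\varepsilon n)}$.

Changing one pair $(Y_i,s_i)$ in arm $a$ of stratum $j$ changes $W$ by at most $4n_j/(nn_{ja})$. By (T4), the conditional variance of $W$ is at most $C(\omega^2+1/n)$. The bound on $\mathbb E\,\omega^2$ controls both this variance and $\mathbb E\,\epsilon_n$. This gives the stated bound for $\mathbb E\{\underline\theta(q)-W+\epsilon_n\}_+$, and so proves the theorem. ∎

### A.4 Proof of Theorem 4.3

**Part (a).** Define the partly unobserved features and their imbalances,

$$\psi_i=\big(\phi(X_i),\ b_1(X_i)Y_i^0,\ b_0(X_i)Y_i^1\big),\qquad N_{rr'}(\kappa)=\sum_i\xi_iM_{i,rr'}\psi_i=(N^X_{rr'},N^0_{rr'},N^1_{rr'}).$$

Note that $\|\psi_i\|^2\le2$. For an array $\Lambda$ of elements of $\mathcal H\oplus\mathbb R^p\oplus\mathbb R^p$, let $G^\Lambda_i$ be the matrix with entries $\langle\Lambda_{rr'},\psi_i\rangle$.

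For any labeling, (T1) gives

$$\min_\kappa\|N(\kappa)\|=\sup_{\|\Lambda\|\le1}\Big\{\sum_{A_i=1}w_i\min_{r'}(G_i^\Lambda)_{S_ir'}-\sum_{A_i=0}w_i\max_r(G_i^\Lambda)_{rS_i}\Big\}.$$

Every row minimum of a matrix is at most its value, and every column maximum is at least its value. Therefore

$$\min_\kappa\|N(\kappa)\|\le W:=\sup_{\|\Lambda\|\le1}\sum_i\xi_i\operatorname{val}(G_i^\Lambda). \tag{10}$$

The right side does not involve the labels.

In both settings, $\theta(s)=\sum_iw_ib_{A_i}(X_i)\langle v_{S_i},\Delta_i\rangle$. Expanding the two arms shows that the sum minimized in (6) equals

$$\theta(s)+\sum_{r,r'}\big\{\langle v_r,N^0_{rr'}\rangle+\langle v_{r'},N^1_{rr'}\rangle\big\}\le\theta(s)+\sqrt2R\,\|N(\kappa)\|.$$

On the event $W\le\delta$, the minimizer in (10) satisfies (4), and so $L^{\mathcal H}(s)\le\theta(s)$. It remains to show $\mathbb P(W\le\delta)\ge1-\alpha$.

Under (K1), condition on the covariates and potential outcomes, and put $\bar w_i=1/(\varepsilon n)$. The summands of $W$ are independent with mean zero.

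Under (K2), condition on all $(X_i,A_i)$, and put $\bar w_i=w_i$. The summands are again independent. The mean of $\operatorname{val}(G_i^\Lambda)$ is $\mathbb E_B\operatorname{val}\{\Lambda^B(X_i)\}$, where

$$\Lambda^B_{rr'}=\Lambda^X_{rr'}+\tfrac12B_0^*\Lambda^0_{rr'}+\tfrac12B_1^*\Lambda^1_{rr'},\qquad\|\Lambda^B\|\le\sqrt2.$$

The law of $B$ is the same for all $i$. Hence the mean of the sum is at most $\sqrt2\,\iota(\xi)$ for every $\Lambda$.

In both settings $|\xi_i|\le\bar w_i$. The map $\operatorname{val}$ is positively homogeneous and 1-Lipschitz in Frobenius norm. By symmetrization and (T5), the supremum of the centered sum has mean at most

$$2\sqrt2\,\Big(R^2\sum_i\bar w_i^2\cdot2\Big)^{1/2}=4R\|\bar w\|_2.$$

Changing subject $i$ changes $W$ by at most $2\sqrt2\,\bar w_i$. By (T4), $W$ exceeds its mean by more than $2\|\bar w\|_2\sqrt{\log(1/\alpha)}$ with probability at most $\alpha$. This proves coverage.

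The rate for $\delta$ is immediate under (K1). Under (K2) we compare with the true inverse propensity weights, as in Hirshberg & Wager (2021). For those weights, the entries of each argument of $\iota$ in (7) are, given the covariates, independent, centered and bounded by $1/(\varepsilon n)$. The preceding argument shows that (7) is then $O_{\mathbb P}(1/n)$.

The minimizer does at least as well. Its two imbalance terms and $\|w\|_2$ are therefore $O_{\mathbb P}(n^{-1/2})$. The triangle inequality gives the same bound for $\iota(\xi)$.

**Part (b).** For feasible $\kappa$, the sum in (6) equals

$$\sum_i\xi_i\sum_{r,r'}M_{i,rr'}G^h_{rr'}(X_i,Y_i)+\langle h,N^X\rangle.$$

Thus, for every labeling,

$$L^{\mathcal H}(s)\ge\sum_{A_i=1}w_i\min_{r'}G^h_{S_ir'}(X_i,Y_i)-\sum_{A_i=0}w_i\max_rG^h_{rS_i}(X_i,Y_i)-\delta\big(\|h\|+\sqrt2R\big).$$

Now draw the labels from $q$ and condition on all $(X_i,A_i)$. The difference of sums has mean $\sum_i\xi_ig_{A_i}(X_i)$ and standard deviation at most $(1+\|h\|)\|w\|_2$.

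Under (K1), this mean is an i.i.d. average with expectation $D(h)$ and terms bounded by $(1+\|h\|)/\varepsilon$. The claim follows.

Under (K2), testing $\iota$ with an array whose entries all equal $g\in\mathcal H$ gives

$$\sum_{A_i=a}w_ig(X_i)-\mathbb Eg(X)=O_{\mathbb P}(n^{-1/2}). \tag{11}$$

This proves the claim when $g_0,g_1\in\mathcal H$. It also holds with remainder $o_{\mathbb P}(1)$ for any $g$ in the $L^2(\mathbb P_X)$ closure of $\mathcal H$. Indeed, for $\tilde g\in\mathcal H$,

$$\Big|\sum_{A_i=a}w_i(g-\tilde g)(X_i)\Big|\le\sqrt n\,\|w\|_2\,\{\mathbb P_n(g-\tilde g)^2\}^{1/2}.$$

**The $o_{\mathbb P}(1)$ assertion of part (b) under (K2) therefore needs one hypothesis beyond its statement: $g_0$ and $g_1$ must lie in that closure.** This is automatic under the density assumption of part (c), which is the only place the assertion is used.

**Part (c).** Let $\kappa$ range over measurable maps from $(x,a,y,S)$ to the probability simplex. This set is convex and weakly compact in $L^2$. Each $\kappa$ defines a law $\mathbb Q_1$ of $(X,Y^1,r,r')$, with $r=S^1$ and $r'\sim\kappa$. It also defines a law $\mathbb Q_0$ of $(X,Y^0,r,r')$, with $r'=S^0$ and $r\sim\kappa$. Then

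$$D(h)=\min_\kappa\big\{\mathbb E_{\mathbb Q_1}G^h_{rr'}(X,Y^1)-\mathbb E_{\mathbb Q_0}G^h_{rr'}(X,Y^0)\big\}.$$

Exchange $\sup_h$ and $\min_\kappa$ by (T1). Since $\mathcal H$ is dense, the supremum over $h$ is infinite unless $\mathbb Q_0$ and $\mathbb Q_1$ give $(X,r,r')$ the same law.

In that case the terms in $h$ cancel. Draw $Y^0$ and $Y^1$ independently given $(X,r,r')$, and set $s^1=v_r$ and $s^0=v_{r'}$. This is a completion with the same objective value. Conversely, any completion yields such a $\kappa$, namely the conditional law of the other arm's label.

Hence $\sup_hD(h)=\underline\theta(q)$, and part (b) gives the last claim. ∎

### A.5 Proof of Theorem 4.4

Any randomization used by $L'$ is treated as part of the data.

**Part (a).** We use the blowing-up argument of Ahlswede et al. (1976). Choose a completion whose value in (2) is at most $\underline\theta(q)+\sqrt{u/n}$. Sample subjects from it, assign treatment according to $e_1(X)$, and put $s_i^\circ=s_i^{A_i}$.

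The observed data have their original law, and given the data, $s^\circ\sim Q_n$. Also, $\theta(s^\circ)$ is an i.i.d. average of terms in $[-2,2]$. By (T4), except with probability $e^{-u}$,

$$\theta(s^\circ)\le\underline\theta(q)+(1+\sqrt8)\sqrt{u/n}.$$

Let $\mathcal N$ be the set of score vectors in the statement. It depends only on the data. Suppose $Q_n(\mathcal N)>e^{-u}$, and let $d(s)$ be the Hamming distance from $s$ to $\mathcal N$.

The lower tail in (T4) gives $\mathbb E_{Q_n}d\le\sqrt{nu/2}$. The upper tail then gives $d(s^\circ)\le\sqrt{2nu}$, except with conditional probability $e^{-u}$.

Changing one score changes $\theta$ by at most $4/n$. Outside the two exceptional events, some $s\in\mathcal N$ therefore satisfies

$$\theta(s)\le\underline\theta(q)+(1+\sqrt8+4\sqrt2)\sqrt{u/n}<L'(s),$$

so coverage fails. Honesty implies $\mathbb P\{Q_n(\mathcal N)>e^{-u}\}\le\alpha+2e^{-u}$.

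**Part (b).** For $\sigma\in\{\pm1\}^J$, let $Y^0=0$ and let $Y^1=\pm1$ have mean $\beta\sigma_j$ in stratum $j$. The rule $s_i^\sigma=\sigma_{X_i}(1-A_i)$ has $\underline\theta=\beta/2$.

First take $\beta=\frac1{10}\sqrt{J/n}$, and give $\sigma$ the uniform prior. Let $\sigma'$ be an independent draw from the posterior given the data. The posterior is a product measure with means

$$\bar\sigma_j=\tanh\Big(\operatorname{artanh}(\beta)\sum_{i\in I_j}Y_i\Big).$$

We have $\theta(s^{\sigma'})=n^{-1}\sum_jU_j$, where $U_j=\sigma_j'\sum_{k\in K_j}Y_k^1$. Given all $(X_i,A_i)$, the $U_j$ are independent, and

$$0\le\mathbb EU_j=\beta n_{j0}\,\mathbb E\bar\sigma_j^2\le4\beta^3(n_j^2+\beta^2n_j^3),\qquad\mathbb EU_j^2\le n_j+\beta^2n_j^2.$$

Since $J\le n$, we have $\mathbb En_j^2\le2(n/J)^2$ and $\mathbb En_j^3\le5(n/J)^3$. Hence

$$\mathbb E|\theta(s^{\sigma'})|\le\beta\big(0.082+\sqrt{102/J}\big)\le\beta/10$$

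once $J$ exceeds a universal $J_0$.

Markov's inequality and honesty give $\mathbb P\{L'(s^{\sigma'})>\beta/4\}\le0.4+\alpha$. The pair (data, $\sigma'$) has the same law as (data, $\sigma$). So for some $\sigma$, we have $L'(s^\sigma)\le\beta/4$ with probability at least $0.35$. The expected excess is then at least $0.35\,\beta/4$.

If $J\le J_0$, take $\sigma\equiv1$. When $\beta=0$, the target $\theta(s^\sigma)$ is symmetric about zero given the data. Honesty then forces $\mathbb P\{L'(s^\sigma)>0\}\le2\alpha\le1/2$.

For $\beta=1/(10\sqrt n)$, the $\chi^2$ divergence of the data law from this null is at most $e^{0.01}-1$. The total variation distance is thus below $0.1$, and $L'(s^\sigma)\le0$ with probability at least $0.4$. The expected excess is at least $\beta/5\ge c\sqrt{J/n}$. ∎

### A.6 Proof of Proposition 4.5

Couplings can be chosen separately in each stratum, so fix $j$. Put $u_a(y)=e_a(j)q(j,a,y)$. The stratum's contribution is the mean of

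$$\{u_1(Y^1)+u_0(Y^0)\}(Y^1-Y^0).$$

Let tildes denote centering. Up to terms that depend on only one outcome, this integrand equals

$$\chi=\tilde u_0(Y^0)\tilde Y^1-\tilde u_1(Y^1)\tilde Y^0.$$

The stated affine form makes $\chi$ vanish, so the effect is identified.

Conversely, for small $\eta>0$, the densities $1\pm\eta\chi$ with respect to the independent coupling define couplings. Identification therefore forces $\chi=0$ almost surely under independence. Multiplying by $\tilde Y^0$ and integrating over $Y^0$ gives $\tilde u_1=\beta_j\tilde Y^1$ for a constant $\beta_j$. Substituting back gives $\tilde u_0=\beta_j\tilde Y^0$. ∎

### A.7 Proof of Corollary 4.6

Theorem 4.1 gives $\theta(\hat s)\ge\widehat V$ with probability at least $1-\alpha$. Applying (T4) to the label draws, with $d_i=4/n$, gives the first claim.

For the second, take an admissible rule $q$ and put $s_i=q(Z_i)$. The sums $T_f=\sum_{i:F_i=f}s_i$ satisfy $\mathbb E|T_f|\le\sqrt n$. Moving the scores within $[-1,1]$ by a total of $|T_0|+|T_1|$ makes them feasible for (8). This changes the objective by at most $2(|T_0|+|T_1|)/n$. Apply the bound of Section A.3, which is uniform in $q$, and let $\underline\theta(q)\uparrow V^*$.

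For the converse, let $\pi$ range over couplings of the potential outcomes within strata, and put $m_\pi(Z)=\mathbb E_\pi(\Delta\mid Z)$. The admissible rules form a convex, weakly compact subset of $L^2$. By (T1),

$$V^*=\inf_\pi\max_q\mathbb E\{q(Z)m_\pi(Z)\}=\inf_\pi\mathbb E|m_\pi(Z)-t_F|,$$

where $t_f$ is a median of $m_\pi(Z)$ given $F=f$. The inner maximum is attained by $\operatorname{sign}(m_\pi-t_F)$, with a fractional value at ties.

Choose $\pi$ within $\eta$ of the infimum. Given the data and the procedure's randomization, the $\Delta_i$ are independent with means $m_\pi(Z_i)$. Therefore

$$\theta(S)=\frac1n\sum_iS_i\{m_\pi(Z_i)-t_{F_i}\}+o_{\mathbb P}(1)\le\frac1n\sum_i|m_\pi(Z_i)-t_{F_i}|+o_{\mathbb P}(1)\le V^*+\eta+o_{\mathbb P}(1).\qquad∎$$
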